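# The Spectral Gap of Preferential Attachment Graphs and a Sharp Threshold for Degree-Corrected Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Degree correction was designed for sparse networks with hubs, but its sharp analysis has relied on models with independent edges. This paper treats linear preferential attachment graphs in which each new node sends $m\ge2$ edges, with $k\ge1$ symmetric communities of strength $\theta\in[0,1)$. For fixed parameters and every fixed correction $\tau\ge0$, we find the limits of the $(k+1)$-th largest and the smallest eigenvalue of the degree-corrected Laplacian. In particular, the second eigenvalue of the normalized adjacency matrix of the Barabási–Albert graph tends to $2\sqrt m/(m+1)$, which is an analogue of Friedman's theorem. For $k\ge2$, provided that $\tau\ge m-1$ or $\theta^2\le1/m$, the community eigenvalues separate from the bulk if and only if $\theta^2(1+\tau)>1$. With a suitable $\tau$, communities of any positive strength can be recovered better than by chance from the unlabelled graph.

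**Keywords:** spectral clustering; degree-corrected Laplacian; preferential attachment; spectral gap; modularity

## 1. Introduction

Spectral clustering looks for communities in a few eigenvectors of a network. It is least reliable when the network is sparse and its degrees are very uneven, as is common in applications. The usual remedy is to add a constant to every degree before normalizing.

Let $G$ be a multigraph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$, degrees $d_u$ and degree matrix $D$. A loop at $u$ contributes 2 to both $A_{uu}$ and $d_u$. For $\tau\ge0$, put $D_\tau=D+\tau I$. The degree-corrected Laplacian is
$$L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2},$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $f_1,\dots,f_n$.

The algorithm of Ng et al. [1] (NJW) uses $\tau=0$. Chaudhuri et al. [2] introduced the correction. Qin and Rohe [3] analyzed the resulting regularized spectral clustering (RSC) in the degree-corrected blockmodel, and recommended the average degree for $\tau$. Le et al. [4] proved concentration of a related matrix at bounded degree. Dall'Amico et al. [5] connected $L_\tau$ with the Bethe Hessian and argued heuristically for a value of $\tau$ that equals $\theta^{-2}-1$ in our notation. Rigorous results for the Bethe Hessian in blockmodels were obtained by Stephan and Zhu [6] and, down to the Kesten–Stigum threshold, by Dong and McKenzie [7].

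Liu et al. [8] asked whether RSC works outside blockmodels, and how $\tau$ should then be chosen; see also [9]. Their bound takes $\lambda_{k+1}$ as an input. Its hypothesis forces $d_{\min}/(d_{\max}+\tau)$ to be close to 1, so it does not reach networks with hubs.

The standard model of such networks is preferential attachment [10,11]. Mihail et al. [12] proved that its conductance is bounded below, so that it has some spectral gap. With $m$ edges per node, Prokhorenkova et al. [13] showed that its modularity is $\Omega(m^{-1/2})$, and Rybarczyk and Sulkowska [14] showed that it is $O(\sqrt{\log m/m})$. Jordan [15] introduced a version with node types, for which Hajek and Sankagiri [16] studied community recovery through degrees and message passing. We know of no earlier determination of the gap, such as Friedman [17] gave for random regular graphs, and of no threshold for spectral clustering in this model.

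This paper addresses both questions of [8] for these graphs. We fix $m\ge2$, $\tau\ge0$, and $k\ge1$ symmetric communities of strength $\theta\in[0,1)$, and let $n\to\infty$. We prove that $\lambda_{k+1}\to\rho$ and $\lambda_n\to-\rho$ in probability, where
$$\rho=\begin{cases}\dfrac{2\sqrt m}{m+1+\tau},&0\le\tau\le m-1,\\[2mm] \dfrac1{\sqrt{1+\tau}},&\tau\ge m-1.\end{cases}\tag{1}$$
Thus the Barabási–Albert graph, whose average degree is $2m$, has the same limiting gap as a random $(m+1)$-regular graph. This also removes the logarithm from [14]. For $k\ge2$, we show that the community eigenvalues separate from $\rho$ when $\theta^2(1+\tau)>1$, and do not when $\theta^2\max(m,1+\tau)\le1$.

The upper bound follows the growth of the graph. We keep a quadratic form positive definite by pinning a few coordinates to zero, and show that attaching a new node decreases its inverse on average. The trace of an inverse was used as a potential by Batson et al. [18] and, with random updates, by Srivastava and Vershynin [19].

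Section 2 describes the model and its local structure. Section 3 proves (1) and bounds the error of RSC. Section 4 finds the threshold for $\tau$. Sections 5 and 6 contain the conclusions and the remaining questions.

## 2. Preliminary

Fix $m\ge2$, $k\ge1$, $\theta\in[0,1)$ and $\tau\ge0$. Constants $C,c>0$ may depend on these parameters and may change from line to line. "Whp" means with probability tending to 1. For a node set $S$, let $\operatorname{vol}(S)$ be its total degree and $e(S)$ the number of edges inside it. On $\mathbb R^k$ we use $\langle\phi,\psi\rangle=k^{-1}\sum_a\phi_a\psi_a$ and $|\phi|^2=\langle\phi,\phi\rangle$. Elsewhere, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_D^2=x^TDx$.

For $a,b\in[k]$, let
$$\beta(a,b)=1-\theta+k\theta\,\mathbf 1[a=b],\qquad T=\beta/k.$$
The stochastic matrix $T$ has eigenvalue 1 on constant vectors. It has eigenvalue $\theta$ on vectors of sum zero, which we call *contrasts*.

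The nodes receive independent uniform labels $\sigma_u\in[k]$, and $S_a$ denotes the community with label $a$. The graph $G_1$ is one node with $m$ loops. To obtain $G_{t+1}$, node $t+1$, of label $b$, sends $m$ edges according to
$$p_t(u\mid b)=\frac{\beta(b,\sigma_u)d_u(t)}{\sum_{v\le t}\beta(b,\sigma_v)d_v(t)}.\tag{2}$$
We allow either of the two usual conventions.

(A) The $m$ targets are independent with law (2), as in [16].

(B) The edges are sent one at a time. Node $t+1$ is itself a possible target, and the degrees in (2) count all half-edges present, including the tail of the edge being sent.

For $k=1$ this is the Barabási–Albert graph, and (B) is its Bollobás–Riordan version [11]. In both cases we may draw independent *candidates* $u_1,\dots,u_m$ from (2). The $i$-th edge then goes to $u_i$, except that with conditional probability at most $C/t$ it is *diverted* to $t+1$ or to an earlier target of $t+1$.

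In the proofs, each edge is directed from its sender (the tail) to its target (the head). Thus every node has $m$ outgoing *slots*. The algorithm sees no labels, directions or birth times.

**Algorithm 1** RSC (NJW when $\tau=0$)

1. Compute the eigenvectors $f_1,\dots,f_k$ of $L_\tau$.
2. Scale each nonzero row of $[f_1,\dots,f_k]$ to unit length.
3. Apply $k$-means to the rows and return the partition.

Let $\delta_t(a)=\operatorname{vol}_{G_t}(S_a)/(2mt)-1/k$. The denominator in (2) is $2mtZ_b$, where $Z_b=1+k\theta\delta_t(b)\ge1-\theta$. Averaging over $b$, each new edge hits a given node $u\le t$ with probability
$$\bigl(1+O(|\delta_t|+1/t)\bigr)\frac{d_u(t)}{2mt}.\tag{3}$$
We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history up to time $t$. The first assertion of the next lemma is a case of a result of [15]. We need the recursion in its proof.

**Lemma 1.** *Almost surely $\delta_t\to0$. Moreover, $H_n=n^{-1}\sum_ud_u(n)^{3/2}$ is bounded in probability. Consequently, for fixed $R$, the $R$-neighborhood of any set of $o_P(n)$ nodes has volume $o_P(n)$.*

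**Proof.** Put $\eta_a=\delta_t(a)+1/k$ and $c_a=(1-\theta)/Z_a\in(0,1]$, and let $\bar c$ be the mean of the $c_a$. Let $\chi_a$ be the fraction of the $2m$ new half-edges that have label $a$. Then $\delta_{t+1}=\delta_t+(\chi-\eta)/(t+1)$ and
$$\mathbb E_t\chi_a=\frac1{2k}+\frac{\bar c\,\eta_a}2+\frac{1-c_a}{2k}+O(1/t).$$
Since $c_a=1-\theta-k\theta c_a\delta_t(a)$ and $\delta_t$ is a contrast,
$$\langle\delta_t,\mathbb E_t\chi-\eta\rangle\le(\bar c/2+\theta/2-1)|\delta_t|^2+C/t.$$
Hence
$$\mathbb E_t|\delta_{t+1}|^2\le\Bigl(1-\frac{1-\theta}{t+1}\Bigr)|\delta_t|^2+\frac C{t^2}.\tag{4}$$
By supermartingale convergence, $|\delta_t|^2$ converges and $\sum_t|\delta_t|^2/t<\infty$ almost surely. So the limit is 0.

For $0\le j\le m$ we have $(d+j)^{3/2}-d^{3/2}\le\frac32j(\sqrt d+\sqrt m)$. By (3), when $t$ is large and $|\delta_t|$ is small, the expected increment of $tH_t$ is at most $0.9H_t+C$. Therefore $H_n$ has bounded expectation on the event that $|\delta_t|$ stays small after a fixed large time $t_0$. The probability of this event tends to 1 as $t_0\to\infty$. Finally, Hölder's inequality gives
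$$\operatorname{vol}(S)/n\le H_n^{2/3}(|S|/n)^{1/3}\tag{5}$$
for every $S$. Iterating (5) proves the last assertion. □

**Lemma 2.** *(i) For every $\varepsilon>0$ there is $\eta>0$ such that whp every $S$ with $\operatorname{vol}(S)\le\eta n$ satisfies $e(S)\le|S|+\varepsilon\operatorname{vol}(S)$.*

*(ii) For fixed $R$, the nodes whose $R$-ball does not induce a tree, or has volume above $n^{1/4}$, have total volume $o_P(n)$.*

**Proof.** Let $\gamma=1/(4m)$. For a large fixed $t_0$, let $\Omega$ be the event that, for all $t'\ge t\ge t_0$ and all $a$,
$$|\delta_t(a)|\le\frac{\gamma}{2k},\qquad\sum_{i=t}^{t'-1}\frac{\beta(\sigma_{i+1},a)}i\ge\log\frac{t'}t-1.$$
The series $\sum_i(\beta(\sigma_{i+1},a)-1)/i$ converges almost surely. Together with Lemma 1, this shows that $\mathbb P(\Omega)\to1$ as $t_0\to\infty$. Condition on labels satisfying the second inequality, and define
$$z_t(a)=\gamma\exp\Bigl(-(1-\gamma)^2\sum_{i=\max(t,t_0)}^{n-1}\frac{\beta(\sigma_{i+1},a)}{2i}\Bigr).$$
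Then $z_t(a)^2\le(\max(t,t_0)/n)^{1-2\gamma}$.

Fix a nonempty set $S$, a set $F$ of slots of its nodes, and an integer $V$. Let $Y_0=1$, and let $Y_t$ be $\prod_{u\in S,\,u\le t}z_t(\sigma_u)^{d_u(t)}$ times the indicator of the following event. Up to time $t$, the slots of $F$ have landed in $S$, the volume of $S$ is at most $V$, and the first inequality in $\Omega$ has held.

Suppose that $t+1\notin S$. If $t\ge t_0$ and $Y_t>0$, each new edge hits $u$ with conditional probability at least $(1-\gamma)\beta(\sigma_{t+1},\sigma_u)d_u(t)/(2mt)$. Each hit in $S$ contributes a factor at most $\gamma$. The expected product of these factors is therefore at most
$$\exp\Bigl(-(1-\gamma)^2\sum_{u\in S,\,u\le t}\frac{\beta(\sigma_{t+1},\sigma_u)d_u(t)}{2t}\Bigr).$$
This cancels the change from $z_t$ to $z_{t+1}$, so $\mathbb E_tY_{t+1}\le Y_t$. For $t<t_0$ the same inequality is immediate.

Suppose that $v=t+1\in S$ has $j$ slots in $F$. The change from $z_t$ to $z_v$ costs a factor at most $e^{km}$. Each of these slots lands in $S$ with conditional probability at most $CV/v$. If all do, the volume of $S$ grows by at least $m+j\ge2j$. Since $2\gamma j\le1/2$,
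$$\mathbb E_tY_v\le C\,(V/n)^j(n/v)^{1/2}\max(1,t_0/v)^m\,Y_t.$$

On $\Omega$, if $F$ lands in $S$ and $\operatorname{vol}(S)=V$, then $Y_n=\gamma^V$. For $|S|=p\le V/m$, there are at most $2^V$ choices of $F$. Also,
$$\sum_{|S|=p}\prod_{v\in S}(n/v)^{1/2}\le\frac{(2n)^p}{p!}\le(2n/V)^pe^V.$$
So, on $\Omega$, the expected number of sets with $|S|=p$, $\operatorname{vol}(S)=V$ and $e(S)\ge p+l$ is at most
$$C(t_0)\,C^V(V/n)^l,\tag{6}$$
where $C$ does not depend on $t_0$. Take $l=\lceil\varepsilon V\rceil$ and $C\eta^\varepsilon\le1/2$. The sum of (6) over $p\le V\le\eta n$ tends to 0 by dominated convergence. Letting $t_0\to\infty$ proves (i).

Taking $l=0$ shows that, for fixed $K$, only $O_P(1)$ nodes lie on cycles of length at most $2R+1$ with all degrees at most $K$. Loops and double edges count as cycles here. Let $K\le\log n$ tend to infinity slowly. Then these nodes and the nodes of degree above $K$ number $o_P(n)$. Every node described in (ii) is within distance $R$ of one of them, so Lemma 1 applies. □

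For $k=1$, the tree in the next lemma is the local limit found by Berger et al. [20].

**Lemma 3.** *There is a random locally finite directed tree $(\mathcal T,o)$, with all out-degrees $m$, with the following property. Give the root a uniform label, and propagate labels along the edges with transition matrix $T$. If $\varphi$ depends only on a labelled ball of fixed radius and $|\varphi|\le Cd_o$, then*
$$n^{-1}\textstyle\sum_u\varphi(G_n,u)\to\mathbb E\varphi(\mathcal T,o)\quad\text{in probability}.$$
*Every finite directed tree of depth $R$, whose nodes of depth less than $R$ have out-degree $m$, is the $R$-ball of $\mathcal T$ with positive probability.*

**Proof.** From a node, explore all edges whose tail is at distance less than $R$ or whose head is at distance at most $R$. Consider a possible outcome $F$ that is a tree of a given shape, with specified slots and with specified nodes in $(\varepsilon n,n]$. Call its nodes of depth at most $R$ *closed*. All heads are closed. The outcome is $F$ exactly when the specified slots reach their heads and no other slot reaches a closed node. In particular, $F$ prescribes the degrees $d_u(t)$ of the closed nodes at all times, and hence their sum $V_t$.

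Prescribe labels $\ell$ on $F$ as well. Let $q_t$ be the conditional probability that step $t+1$ is consistent with $(F,\ell)$. If $t+1\notin F$, then by (3)
$$q_t=1-\bigl(1+O(|\delta_t|+1/n)\bigr)V_t/(2t).$$
If $v=t+1\in F$, then
$$q_t=\bigl(1+O(|\delta_t|+1/n)\bigr)\frac1k\prod_{v\to u\text{ in }F}\frac{\beta(\ell_v,\ell_u)d_u(t)}{2mt}.$$
The probability of $(F,\ell)$ is $\mathbb E^*\prod_tq_t$, where under $\mathbb E^*$ each step is conditioned on being consistent. This conditioning changes the law of a step by $O(1/n)$ in total variation, except at $O(1)$ steps, each of which moves $\delta_t$ by $O(1/n)$. Hence (4) gives $\max_{\varepsilon n\le t\le n}\mathbb E^*|\delta_t|^2\to0$, uniformly in $F$. By bounded convergence, the probability of $(F,\ell)$ is
$$(1+o(1))\Bigl[\frac1k\prod_{v\to u}T(\ell_v,\ell_u)\Bigr]\Bigl[\prod_{v\to u}\frac{d_u(v-1)}{2mv}\Bigr]\exp\Bigl(-\sum_{t<n}\frac{V_t}{2t}\Bigr).\tag{7}$$

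The first bracket is the stated law of the labels. Sum the remaining factors over the positions of the nodes and divide by $n$. This is a convergent Riemann sum, because a tree has one more node than edges. Its limit is positive, because the birth times can be ordered consistently with any orientation of a tree.

The same computation factorizes for two disjoint trees. Closed nodes have bounded degree, and the other nodes of $F$ are attached through one of their $m$ slots. So each occurrence of the shape meets only $O(1)$ other occurrences. The number of occurrences therefore has variance $o(n^2)$.

By (5) and Lemma 2(ii), the explorations that are not trees, are very large, or meet $[1,\varepsilon n]$ form an arbitrarily small fraction, in probability. Letting $\varepsilon\to0$ gives probability laws that are consistent in $R$, and these define $\mathcal T$. This proves the claim for bounded $\varphi$. The bound $n^{-1}\sum_ud_u\mathbf 1[d_u>K]\le H_n/\sqrt K$ extends it to $|\varphi|\le Cd_o$. □

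## 3. Analysis of RSC Algorithm

Put
$$r=\sqrt{\max(m,1+\tau)},\qquad g=1/r,\qquad\alpha=r-\rho.$$
In both cases of (1),
$$g\le\rho<1,\qquad\rho(m+\tau)=mg+\alpha,\qquad1-g\alpha=g\rho.\tag{8}$$
The value of $\rho$ comes from a deterministic inequality.

**Lemma 4.** *Suppose that a multigraph has an orientation with all out-degrees $m$. For a vector $x$, let $U_z=\{u:x_u^2>z\}$. Then*
$$|x^TAx|\le\rho\,x^TD_\tau x+\alpha\int_0^\infty\bigl(e(U_z)-|U_z|\bigr)\,dz.$$
*In particular, if $x$ is supported on an induced forest and $u_1,\dots,u_m$ lie in different components of that forest, then $|x^TAx|\le\rho\,x^TD_\tau x-\alpha\sum_ix_{u_i}^2$.*

**Proof.** For an edge $v\to u$, the quantity $2|x_vx_u|$ is at most $gx_v^2+rx_u^2$. It is also at most $\rho^{-1}x_v^2+\rho x_u^2$. We have $r=\rho+\alpha$ and $\rho^{-1}-g=g\alpha/\rho\le\alpha$. Therefore
$$2|x_vx_u|\le gx_v^2+\rho x_u^2+\alpha\min(x_v^2,x_u^2).$$
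Sum over the edges. The first two terms give $x_u^2$ the coefficient $mg+\rho(d_u-m)=\rho(d_u+\tau)-\alpha$. The minima sum to $\int e(U_z)\,dz$, and $\|x\|^2=\int|U_z|\,dz$. This proves the first inequality. In a forest, $|U_z|-e(U_z)$ is the number of components of $U_z$, which is at least the number of $u_i$ in $U_z$. □

Fix a sign $s=\pm1$. For a vector $x$ on $G_t$, define $\mu_t(x)\in\mathbb R^k$ and a symmetric $k\times k$ matrix $B=B_s$ by
$$\mu_t(x)_a=\frac k{2mt}\sum_{u\le t,\ \sigma_u=a}d_u(t)x_u,\qquad B=s\alpha g\,T(I+sgT)^{-1}.$$
By the Cauchy–Schwarz inequality, $|\mu_t(x)|^2\le C\|x\|_D^2/t$. Given $\varepsilon>0$, we study the following quadratic form on $G_t$:
$$Q_t(x)=(\rho+\varepsilon)x^TD_\tau x-s\,x^TAx+2mt\,\langle\mu_t(x),B\mu_t(x)\rangle.$$

Suppose that node $t+1$ has label $b$ and attaches to old nodes $u_1,\dots,u_m$ with labels $a_1,\dots,a_m$. Extend $x$ by the value $y$ at the new node. Write $\xi=x_U=(x_{u_1},\dots,x_{u_m})$, $\nu=\mu_t(x)$ and $h=B\nu$. Expanding the definition gives
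$$Q_{t+1}(x,y)-Q_t(x)=q(\xi,y,\nu)+\varepsilon\|\xi\|^2+\varepsilon(m+\tau)y^2+O\Bigl(\frac{\|\xi\|^2+y^2+|\nu|^2}t\Bigr),\tag{9}$$
where
$$q(\xi,y,\nu)=\rho\|\xi\|^2+\rho(m+\tau)y^2-2sy\sum_i\xi_i+2\sum_ih_{a_i}\xi_i+2mh_by-2m\langle h,\nu\rangle.$$
For $\zeta\in\mathbb R^m$, let
$$J(\zeta,\nu)=\min_{\xi,y}\bigl\{\alpha\|\xi-\zeta\|^2+q(\xi,y,\nu)\bigr\}.$$
The matrix $B$ was chosen to make the next lemma hold.

**Lemma 5.** *There is a quadratic form $\tilde J(\zeta,\nu)\le J(\zeta,\nu)$, with coefficients depending on the labels, that contains no term $\zeta_i^2$ and has the following property. If $b$ is uniform and the $a_i$ are conditionally independent with law $T(b,\cdot)$, then $\mathbb E\tilde J((\nu_{a_i})_i,\nu)\ge0$ for every $\nu$.*

**Proof.** Minimize first over $\xi$ and then over $y$, using (8). With $c_i=\alpha\zeta_i-h_{a_i}$, the result is
$$J=\sum_i(\alpha\zeta_i^2-gc_i^2)-\frac1\alpha\Bigl(sg\sum_ic_i-mh_b\Bigr)^2-2m\langle h,\nu\rangle.$$
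The coefficient of $\zeta_i^2$ is $\alpha g(\rho-g)\ge0$. Set $\tilde J=J-\alpha g(\rho-g)\sum_i(\zeta_i-\nu_{a_i})^2$.

Let $\psi=\alpha(I+sgT)^{-1}\nu$, so that $h=sgT\psi$ and $\alpha\nu=\psi+h$. At $\zeta_i=\nu_{a_i}$ we have $\tilde J=J$ and $c_i=\psi_{a_i}$. Given $b$, the variables $sgc_i$ are independent with mean $h_b$. Hence
$$\frac\alpha m\mathbb EJ=|\psi+h|^2-g\alpha|\psi|^2-(g^2|\psi|^2-|h|^2)-2\langle h,\psi+h\rangle=g(\rho-g)|\psi|^2\ge0.\qquad□$$

**Theorem 1.** *For each $s=\pm1$ and $\varepsilon>0$, there is a random set $X$ of $o_P(n)$ nodes such that $Q_n(x)\ge0$ for every $x$ vanishing on $X$.*

**Proof.** Fix $K\ge\max(1,1/\varepsilon)$. In this proof, $C$ and $c$ may depend on $\varepsilon$ but not on $K$. We will choose a large radius $R$, a small $\kappa>0$ and a large starting time $t_1$, all depending on $K$.

We maintain a growing set of *pinned* nodes, such that $Q_t$ is positive definite on the space $\mathcal V$ of vectors vanishing on this set. At time $t_1$, all nodes are pinned. Let $\Gamma$ be the inverse of the matrix of $Q_t$ on $\mathcal V$, extended by zero. The potential is
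$$\Phi=\sum_ud_u(t)\Gamma_{uu}\ge0.$$

*Step 1: cleaning.* Pinning a further node $u$ replaces $\Gamma$ by $\Gamma-\Gamma e_ue_u^T\Gamma/\Gamma_{uu}$. It therefore lowers $\Phi$ by $\|\Gamma e_u\|_D^2/\Gamma_{uu}$. Before each arrival, pin nodes one at a time for as long as some node lowers $\Phi$ by more than $K$. Afterwards $d_u\Gamma_{uu}^2\le\|\Gamma e_u\|_D^2\le K\Gamma_{uu}$ for all $u$, so
$$\Gamma_{uu}\le K/d_u,\qquad\|\Gamma e_u\|_D^2\le K^2/d_u.\tag{10}$$
Thus $D^{1/2}\Gamma D^{1/2}$ has Frobenius norm at most $K\sqrt t$. For $z\in\mathcal V$ and any $m$ candidates $U$, it follows that
$$Q_t(z)\ge\frac{\|z\|_D^2}{K\sqrt t}\ge\frac{c\sqrt t}K|\mu_t(z)|^2,\qquad Q_t(z)\ge\frac{\|z_U\|^2}K.\tag{11}$$

*Step 2: good arrivals.* Call an arrival *good* if no edge is diverted, the candidates are at pairwise distance more than $2R+1$ in $G_t$, and their $R$-balls induce trees of total volume at most $\sqrt t$. Otherwise call it *bad*. We have $p_t(u\mid b)\le Cd_u/t$. So Lemma 2(ii), with radius $2R+1$, shows that the probability of a bad arrival tends to 0 as $t\to\infty$.

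For a good arrival we improve the second bound in (11). Take a unit vector $\phi\in\mathbb R^m$, and put
$$z=\sum_i\phi_i\Gamma e_{u_i},\qquad p=\phi^Tz_U=\sum_{i,j}\phi_i\phi_j\Gamma_{u_iu_j}.$$
By (10), $\|z\|_D\le K$. Let $\chi_u=(1-\operatorname{dist}(u,U)/R)_+$ and $H=(\rho+\varepsilon)D_\tau-sA$. Since $\chi^2z\in\mathcal V$, the bilinear form of $Q_t$ satisfies $Q_t(z,\chi^2z)=p$. Its term involving $B$ is $O(K^2t^{-1/4})$, because $|\mu_t(z)|\le CKt^{-1/2}$ and $|\mu_t(\chi^2z)|\le CKt^{-3/4}$. The standard localization identity gives
$$\bigl|(\chi z)^TH(\chi z)-z^TH(\chi^2z)\bigr|=\Bigl|\sum_{\text{edges }uv}z_uz_v(\chi_u-\chi_v)^2\Bigr|\le K^2/R^2.$$
By Lemma 4 and $d_u\ge2$, we have $(\chi z)^TH(\chi z)\ge(\alpha+2\varepsilon)\|z_U\|^2$. Therefore
$$(\alpha+2\varepsilon)p^2\le p+K^2/R^2+CK^2t^{-1/4}.$$
For large $R$ and $t_1$, this forces $p\le(\alpha+3\varepsilon/2)^{-1}$. Since $\phi$ was arbitrary, $Q_t(z)\ge(\alpha+3\varepsilon/2)\|z_U\|^2$ for every $z\in\mathcal V$. Put $c_0=\varepsilon/(4\alpha+6\varepsilon)$, and split $Q_t$ in the proportions $1-2c_0$, $c_0$, $c_0$. Using (11), we obtain
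$$Q_t(z)\ge(\alpha+\varepsilon)\|z_U\|^2+t^{1/4}|\mu_t(z)|^2+c_0Q_t(z)\qquad(z\in\mathcal V).\tag{12}$$

*Step 3: the update.* For $x^0,x\in\mathcal V$, put $\zeta=x^0_U$, $\nu^0=\mu_t(x^0)$ and
$$E(x,y)=Q_t(x-x^0)+Q_{t+1}(x,y)-Q_t(x).$$

After a good arrival we pin nothing. With $\xi=x_U$ and $\nu=\mu_t(x)$, we have for large $t$
$$|q(\xi,y,\nu)-q(\xi,y,\nu^0)|\le\tfrac12t^{1/4}|\nu-\nu^0|^2+Ct^{-1/4}(\|\xi\|^2+y^2+|\nu^0|^2).$$
Combine this with (9), (12) and $\|\xi-\zeta\|^2+\frac12\|\xi\|^2\ge\frac13\|\zeta\|^2$. The result is
$$E(x,y)\ge\Delta(x^0)+\varepsilon y^2+c_0Q_t(x-x^0),\quad\text{where }\Delta(x^0)=\tilde J(\zeta,\nu^0)+\frac{\|\zeta\|^2}{3K}-Ct^{-1/4}|\nu^0|^2.\tag{13}$$

After a bad arrival we pin the new node and all the candidates. All new edges then have both ends pinned, and only the normalization of the last term of $Q_t$ changes. So $Q_{t+1}(x,0)-Q_t(x)\ge-C|\nu|^2$ for the permitted vectors, which have $x_U=0$. By (11),
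$$E(x,0)\ge\Delta(x^0)+\tfrac13Q_t(x-x^0),\quad\text{where now }\Delta(x^0)=\frac{\|\zeta\|^2}{3K}-C|\nu^0|^2.\tag{14}$$

Taking $x^0=0$ shows in both cases that $Q_{t+1}$ is positive definite on the new space. Let $\Gamma'$ be its inverse. The same choice shows that $\Gamma'_{t+1,t+1}\le1/\varepsilon$ and $\Gamma'_{u_iu_i}\le1/(c_0\alpha)$; after a bad arrival these entries are zero.

For an old node $u$, take $x^0=\Gamma e_u$. Then $2x_u-Q_t(x)=\Gamma_{uu}-Q_t(x-x^0)$, so
$$\Gamma'_{uu}=\max_{x,y}\{2x_u-Q_{t+1}(x,y)\}=\Gamma_{uu}-\min_{x,y}E(x,y)\le\Gamma_{uu}-\Delta(\Gamma e_u).$$
The new potential therefore satisfies
$$\Phi'\le\Phi+C-\sum_{u\le t}d_u(t)\Delta(\Gamma e_u).\tag{15}$$

*Step 4: the drift.* Call time $t$ *regular* if $|\delta_t|\le\kappa$ and $\mathbb P_t(\text{bad})\le\kappa$. We claim that $\mathbb E_t\Delta(x^0)\ge0$ at a regular time, for every $x^0\in\mathcal V$ determined by the history.

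Put $N=\|x^0\|_D^2/t$. Then $|\nu^0|^2\le CN$ and $\mathbb E_t\|\zeta\|^2\ge cN$. The law of the labels $(b,a_1,\dots,a_m)$ is within a factor $1+O(\kappa)$ of the law in Lemma 5. Given these labels, the $\zeta_i$ are independent, with means $\nu^0_{a_i}/(1+k\delta_t(a_i))$ and second moments at most $CN$. Since $\tilde J$ has no term $\zeta_i^2$, it follows that
$$\mathbb E_t\tilde J\ge-C\kappa N,\qquad\mathbb E_t\tilde J^2\le CN^2.$$
By the Cauchy–Schwarz inequality, $\mathbb E_t[\tilde J\,\mathbf 1_{\rm good}]\ge-C\sqrt\kappa N$. Hence
$$\mathbb E_t\Delta(x^0)\ge\bigl(c/K-C\sqrt\kappa-Ct^{-1/4}\bigr)N,$$
which is nonnegative for small $\kappa$ and large $t_1$.

At an irregular time, we treat the arrival as bad whatever happens. By (10), (14) and (15), the potential then grows by at most $CK^2$. The probability that time $t$ is irregular tends to 0.

Summing over $t\le n$, the arrivals raise $\Phi$ by at most $Cn+o(n)$ in expectation. Each pin in Step 1 lowers $\Phi$ by more than $K$, and $\Phi$ starts at 0 and stays nonnegative. The pins in Step 3 number $o(n)$ in expectation. So the expected number of pinned nodes is at most $Cn/K+o(n)$. Letting $K$ tend to infinity slowly completes the proof. □

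The pinned nodes can now be restored.

**Theorem 2 (Structure Theorem).** *For every $\varepsilon>0$, whp the following holds for both signs $s$ and all $x\in\mathbb R^n$:*
$$s\,x^TAx\le(\rho+\varepsilon)\,x^TD_\tau x+2mn\,\langle\mu_n(x),B_s\mu_n(x)\rangle.\tag{16}$$

**Proof.** Normalize so that $x^TD_\tau x=n$, and fix a large $N$. Let $\vartheta_u=0$ if $|x_u|\le N$ and $\vartheta_u=\pi/2$ if $|x_u|\ge Ne^N$. In between, let $\vartheta_u$ be linear in $\log|x_u|$. Put $x'_u=x_u\cos\vartheta_u$ and $x''_u=x_u\sin\vartheta_u$. Then $x^TD_\tau x=x'^TD_\tau x'+x''^TD_\tau x''$. Since $ab\log^2(a/b)\le(a-b)^2$ for $a,b>0$,
$$|x^TAx-x'^TAx'-x''^TAx''|\le\sum_{\text{edges }uv}|x_ux_v|(\vartheta_u-\vartheta_v)^2\le Cn/N^2.$$

The support of $x''$ has volume at most $n/N^2$. For large $N$, Lemmas 2(i) and 4 give
$$|x''^TAx''|\le(\rho+\alpha\varepsilon)\,x''^TD_\tau x''.$$

The entries of $x'$ are bounded by $Ne^N$. The set $X$ of Theorem 1 has volume $o_P(n)$ by Lemma 1. Setting $x'$ to zero on $X$ therefore changes it by $o_P(\sqrt n)$ in the norm $\|\cdot\|_D$. The form $Q_n$ is bounded in this norm, so $Q_n(x')\ge-o_P(n)$, uniformly in $x$.

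Finally, $|\mu_n(x)|\le C$ and $|\mu_n(x)-\mu_n(x')|\le C/N$. Adding these estimates gives (16) with $(1+\alpha)\varepsilon+C/N+o_P(1)$ in place of $\varepsilon$. This suffices, since $\varepsilon$ is arbitrary and $N$ may be taken as large as we wish. □

**Theorem 3 (Main result).** *Fix $m\ge2$, $k\ge1$, $\theta\in[0,1)$ and $\tau\ge0$. Under either convention (A) or (B),*
$$\lambda_{k+1}(L_\tau)\to\rho\quad\text{and}\quad\lambda_n(L_\tau)\to-\rho\qquad\text{in probability},$$
*where $\rho$ is given by (1). In particular, for the Barabási–Albert graph, $\lambda_2(L_0)$ and $-\lambda_n(L_0)$ both tend to $2\sqrt m/(m+1)$.*

**Proof.** For $s=1$, the last term of (16) vanishes on a subspace of codimension at most $k$. So $\lambda_{k+1}\le\rho+\varepsilon$ whp. For $s=-1$, the matrix $B_s$ is negative semidefinite. So $\lambda_n\ge-\rho-\varepsilon$ whp.

For the reverse bounds, build a tree of depth $R+1$ with $N_j$ nodes at depth $j$. Each node at depth $j$ has $\lceil r^2\rceil$ children if $N_j\le r^{2j}$, and $\lfloor r^2\rfloor$ children otherwise. Then $1/2\le N_jr^{-2j}\le2$. Since $\lfloor r^2\rfloor\ge m$, the edges can be oriented, from the root downwards, so that every node of depth at most $R$ has out-degree $m$.

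Let $x_u=r^{-j}$ at depth $j\le R$, and $x_u=0$ elsewhere. Then $\|x\|^2\ge R/2$, whereas
$$\sum_u(d_u+r^2-1)x_u^2-r\,x^TAx=(r^2-1)x_o^2+\sum_{v\text{ child of }u}(x_u-rx_v)^2=O(1).$$
If $\tau\ge m-1$, then $r^2-1=\tau$. Otherwise $r^2=m$, and all nodes in the support of $x$ except the root have degree $m+1$. In both cases, $x^TAx=(\rho+O(1/R))\,x^TD_\tau x$.

By Lemma 3, whp linearly many nodes have this tree as their $(R+1)$-ball. The degrees on the supports are bounded, so we can choose $k+1$ copies whose supports are disjoint and have no edges between them. Hence $\lambda_{k+1}\ge\rho-C/R$. Changing the sign of $x$ at odd depths gives $\lambda_n\le-\rho+C/R$. □

Recall that the modularity of $G_n$ is the maximum, over all partitions of its nodes, of $\sum_S\bigl[e(S)/(mn)-(\operatorname{vol}(S)/2mn)^2\bigr]$.

**Corollary 1.** *For fixed $m\ge2$, the modularity of the Barabási–Albert graph is at most $2\sqrt m/(m+1)+o_P(1)$.*

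**Proof.** The top eigenvector of $L_0$ is proportional to $D^{1/2}\mathbf 1$. Expanding $D^{1/2}\mathbf 1_S$ in eigenvectors gives $2e(S)-\operatorname{vol}(S)^2/(2mn)\le\max(\lambda_2,0)\operatorname{vol}(S)$. Sum over the parts and apply Theorem 3. □

For convention (B), this matches the order $m^{-1/2}$ of the lower bound in [13]. The Structure Theorem also bounds the error of Algorithm 1.

**Corollary 2.** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $\theta>0$, and let the $k$-means step have approximation ratio $\alpha_0$. Suppose that*
$$\epsilon_0=\frac{C_0\alpha_0(1+\tau/m)^3}{\theta^2m}<\frac1k.$$
*Then whp, after renumbering the clusters, RSC misclassifies at most $\epsilon_0n$ nodes.*

**Proof.** Let $\psi_a=D_\tau^{-1/2}D\mathbf 1_{S_a}$ and $\mathcal L=\frac k{2mn}\sum_{a,b}T(a,b)\psi_a\psi_b^T$. The $\psi_a$ are orthogonal. With $\kappa=m/(m+\tau)$,
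$$\kappa\operatorname{vol}(S_a)\le\|\psi_a\|^2\le\operatorname{vol}(S_a)=(1+o_P(1))\,2mn/k.$$
So $\mathcal L$ has $k$ nonzero eigenvalues, each at least $\theta\kappa-o_P(1)$. By (8), $\|B_s-sT\|\le2g/(1-g)<7/\sqrt m$. Also $\rho\le2/\sqrt m$. Using both signs in (16) gives $\|L_\tau-\mathcal L\|\le9/\sqrt m$ whp.

Let $\Psi$ have columns $\psi_a/\|\psi_a\|$. The Davis–Kahan theorem, in the form [21, Theorem 2], gives an orthogonal matrix $O$ with
$$\|[f_1,\dots,f_k]O-\Psi\|_F^2\le8k\,\|L_\tau-\mathcal L\|^2/\lambda_k(\mathcal L)^2.$$
Row $u$ of $\Psi$ is a positive multiple of $e_{\sigma_u}$, of squared length at least $(1-o_P(1))\kappa k/(2n)$. We use the inequality $\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\|$. It shows that the total squared distance of the rotated, normalized rows from the points $e_{\sigma_u}$ is at most $E_0=C'n/(\theta^2\kappa^3m)$, with $C'$ absolute.

The centers assigned by $k$-means then have total squared distance at most $4\alpha_0E_0$ from these points. So all but $8\alpha_0E_0$ nodes $u$ have their center at distance less than $1/\sqrt2$ from $e_{\sigma_u}$. Take $C_0=8C'$. Whp every community contains such a node. A center can be this close to only one $e_a$, and there are only $k$ centers. Hence all these nodes are correctly classified. □

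## 4. Finding an Appropriate τ

Corollary 2 needs $\theta^2m$ to be large. We now let $k\ge2$ and turn to weaker communities, for which the choice of $\tau$ is decisive.

For $\phi\in\mathbb R^k$, put $v_\phi=n^{-1/2}D_\tau^{1/2}(\phi_{\sigma_u})_u$. The *contrast space* $\mathcal C$ consists of the vectors $v_\phi$ with $\phi$ a contrast. On the tree $\mathcal T$, write $|v|$ for the depth of $v$. For $z\in[0,1]$, define
$$M_j(z)=\mathbb E\Bigl[(d_o+\tau)\sum_v(D_\tau^{-1}A)^j_{ov}\,z^{|v|}\Bigr].$$
The matrix $D_\tau^{-1}A$ is substochastic, so Lemma 3 applies. For contrasts $\phi,\phi'$, it gives, in probability,
$$v_\phi^TL_\tau^jv_{\phi'}\to\langle\phi,\phi'\rangle M_j(\theta),\qquad v_{\mathbf 1}^TL_\tau^jv_{\mathbf 1}\to M_j(1).\tag{17}$$
Thus, for $z\in\{\theta,1\}$, the $M_j(z)$ are the moments of a limiting spectral measure $\pi_z$ on $[-1,1]$, of mass $2m+\tau$. Let
$$\Lambda(z)=\lim_jM_{2j}(z)^{1/2j},$$
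which is the largest modulus of a point in its support.

**Lemma 6.** *(i) If $zr\le1$, then $M_j(z)\le(2m+\tau)\rho^j$. If $zr<1$, then $M_j(z)=o(\rho^j)$.*

*(ii) If $\theta^2(1+\tau)>1$, then $\Lambda(\theta)>(1+\tau)^{-1/2}\ge\rho$.*

**Proof.** (i) Let $\varphi(v)$ be a product over the edges of the path from $o$ to $v$. The factor is $g$ for an edge directed away from $o$, and $\rho$ for an edge directed towards $o$. The ratio $(A\varphi)(v)/\varphi(v)$ equals $mg+\rho(d_v-m)$ plus a further term. This term is 0 at the root, $r-\rho=\alpha$ if $v$ is the head of its parent edge, and $\rho^{-1}-g\le\alpha$ if $v$ is its tail. By (8), $A\varphi\le\rho D_\tau\varphi$, with strict inequality at the root.

Hence $A_{uv}\varphi(v)/(\rho(d_u+\tau)\varphi(u))$ defines a walk $X_j$ from $o$, which is killed with positive probability at each visit to $o$. Almost surely it either dies or satisfies $|X_j|\to\infty$. Since $\varphi(v)\ge r^{-|v|}$,
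$$\sum_v(D_\tau^{-1}A)^j_{ov}z^{|v|}=\rho^j\,\mathbb E_o\bigl[z^{|X_j|}/\varphi(X_j);\text{ alive}\bigr]\le\rho^j\,\mathbb E_o\bigl[(zr)^{|X_j|};\text{ alive}\bigr].$$
Both claims follow, the second by dominated convergence.

(ii) Put $r_0=\sqrt{1+\tau}$. The inequality $\rho\le1/r_0$ follows from (1) and $m+r_0^2\ge2r_0\sqrt m$. Repeat the construction above with $\varphi(v)=r_0^{-|v|}$ and with $1/r_0$ in place of $\rho$. This gives the biased walk studied by Lyons [22], with conductance $r_0^{-2l}$ on the edges at level $l$. It is killed only at the root, with probability $\tau/(d_o+\tau)$. We obtain
$$r_0^jM_j(\theta)=\mathbb E\bigl[(d_o+\tau)(\theta r_0)^{|X_j|};\text{ alive}\bigr].$$
Suppose that this electrical network is transient with positive probability. Then the walk survives with positive probability, and the right side tends to infinity by Fatou's lemma. This is impossible for a finite measure supported in $[-1/r_0,1/r_0]$. So it remains to prove transience.

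Fix an integer $N>r_0^4$ and a small $\eta>0$. Let $t_0=\lfloor\eta n\rfloor$, and let $V_t$ be the volume of $[t_0]$ in $G_t$. Its increments are bounded. By (3) and Lemma 1, their conditional means are $(1+o_P(1))V_t/(2t)$, uniformly for $t_0\le t\le n$. The martingale maximal inequality and Gronwall's inequality give $V_t=2m\sqrt{t_0t}+o_P(n)$, uniformly on this range.

Consequently, the first two edges of node $t+1$ both land in $[t_0]$ with conditional probability at least $ct_0/t$, where $c$ does not depend on $\eta$. Whp there are at least $\frac c2t_0\log(1/\eta)\ge(N+1)t_0$ such nodes, if $\eta$ is small. Regard each of them as an edge of an auxiliary multigraph on $[t_0]$. Repeatedly delete nodes of auxiliary degree at most $N$. At least $t_0$ auxiliary edges survive.

Take a node representing a surviving edge. If its $R$-ball is a tree, that ball contains the first $R$ levels of the tree with successive offspring numbers $1,N,1,N,\dots$. By Lemmas 2 and 3, the root of $\mathcal T$ has this property with probability at least $\eta$, for every $R$. By König's lemma, $\mathcal T$ contains the whole infinite tree with probability at least $\eta$. The equally splitting unit flow on it has energy at most $\sum_lr_0^{2l}N^{-\lfloor l/2\rfloor}<\infty$. This proves transience. □

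**Theorem 4.** *Fix $m\ge2$, $k\ge2$, $\theta\in[0,1)$ and $\tau\ge0$. Then $\lambda_2,\dots,\lambda_k$ all converge in probability to $\lambda_*=\max(\rho,\Lambda(\theta))$.*

*(i) If $\theta^2(1+\tau)>1$, then $\lambda_*>\rho$. The squared projection of each of $f_2,\dots,f_k$ on $\mathcal C$ converges to a positive constant. A randomized rounding of $f_2$ gives a set $\hat S$ such that, whp, for some $a,b$,*
$$\frac{|\hat S\cap S_a|}{|S_a|}-\frac{|\hat S\cap S_b|}{|S_b|}\ge c.$$

*(ii) If $\theta^2\max(m,1+\tau)\le1$, then $\lambda_*=\rho$. If the inequality is strict, the projections of $f_1,\dots,f_k$ on $\mathcal C$ tend to zero in probability.*

*In particular, when $\tau\ge m-1$ or $\theta^2\le1/m$, the eigengap $\lambda_k-\lambda_{k+1}$ has a positive limit if and only if $\theta^2(1+\tau)>1$.*

**Proof.** By polynomial approximation, (17) extends from powers to continuous functions of $L_\tau$. By Theorem 3, both $\pi_\theta$ and $\pi_1$ are supported in $[-\rho,1]$.

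Suppose first that $\Lambda(\theta)>\rho$. By Lemma 6(i), $\theta=g^p$ for some $p\in(0,1)$. Hölder's inequality gives $M_j(\theta)\le M_j(g)^pM_j(1)^{1-p}$. Hence $\Lambda(\theta)\le\rho^p\Lambda(1)^{1-p}$, and so $\Lambda(1)>\Lambda(\theta)$.

Apply (17) to bump functions at these two points. Whp there are at least $k-1$ eigenvalues near $\Lambda(\theta)$ and at least one near $\Lambda(1)$. By Theorem 3, there are no others above $\rho+\varepsilon$. So $\lambda_1\to\Lambda(1)$ and $\lambda_2,\dots,\lambda_k\to\Lambda(\theta)$. Moreover, $\Lambda(\theta)$ is isolated in the support of $\pi_\theta$, and is therefore an atom of some mass $\omega>0$.

Let $P$ be the projection on the span of $f_2,\dots,f_k$. Then $\|Pv_\phi\|^2\to\omega|\phi|^2$ and $\|v_\phi\|^2\to(2m+\tau)|\phi|^2$ for all contrasts $\phi$. Both $\mathcal C$ and the range of $P$ have dimension $k-1$. It follows that every unit vector in the range of $P$ has squared projection $\omega/(2m+\tau)+o_P(1)$ on $\mathcal C$.

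For the rounding, put $y=\sqrt nD_\tau^{1/2}f_2$. Whp some contrast with $|\phi|=1$ satisfies $n^{-1}\sum_uy_u\phi_{\sigma_u}\ge\sqrt\omega/2$. For every set $S$, the Cauchy–Schwarz inequality gives
$$n^{-1}\textstyle\sum_{u\in S}|y_u|\le C(\operatorname{vol}(S)/n)^{1/2}.$$
Taking $S=[n]$ shows that at most $Cn/N$ nodes have $|y_u|>N$. By Lemma 3 applied to $d_o\mathbf 1[d_o>K]$, their volume is whp an arbitrarily small multiple of $n$ if the constant $N$ is large. So the truncation $\bar y$ of $y$ to $[-N,N]$ satisfies $n^{-1}\sum_u\bar y_u\phi_{\sigma_u}\ge\sqrt\omega/4$. Hence the averages of $\bar y$ over some two communities differ by a constant. Put each $u$ in $\hat S$ independently with probability $(1+\bar y_u/N)/2$, and apply Hoeffding's inequality. With Lemma 6(ii), this proves (i).

Suppose next that $\Lambda(\theta)\le\rho$. Put $v'_\phi=DD_\tau^{-1}v_\phi$. The diagonal entries of $DD_\tau^{-1}$ lie in $(0,1]$. So, for a contrast $\phi$, the limiting spectral moments of $v'_\phi$ lie between 0 and $|\phi|^2M_j(\theta)$. Its projection on the eigenvectors with eigenvalues above $\rho+2\varepsilon$ therefore tends to zero.

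If $\lambda_2>\rho+2\varepsilon$, choose a unit vector $f$ in the span of $f_1,f_2$ that is orthogonal to $v'_{\mathbf 1}$. Then $x=D_\tau^{-1/2}f$ satisfies $2m\sqrt n\,\langle\mu_n(x),\phi\rangle=f^Tv'_\phi=o_P(1)$ for every $\phi\in\mathbb R^k$. The last term of (16) is then $o_P(1)$, which contradicts $f^TL_\tau f>\rho+2\varepsilon$. So $\lambda_2\le\rho+2\varepsilon$ whp, and Theorem 3 gives $\lambda_2,\dots,\lambda_k\to\rho$.

By Lemma 6(i), this case occurs whenever $\theta r\le1$. If $\theta r<1$, the same lemma gives $\pi_\theta([\rho,1])=0$. Since $\lambda_k\ge\rho-o_P(1)$, the last claim of (ii) follows from the weak convergence of the spectral measures. □

The average degree of $G_n$ is $2m$. So the choice recommended in [3] produces an eigengap exactly when $\theta^2>1/(2m+1)$. NJW produces none when $\theta^2\le1/m$. The range $\tau\le2km$ assumed in [8] produces none when $\theta^2\le1/(2km+1)$. On the other hand, for any $\theta>0$, every fixed $\tau>\theta^{-2}-1$ produces one.

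## 5. Conclusions

For linear preferential attachment with $m\ge2$ and symmetric assortative communities, we found both edges of the bulk spectrum of the degree-corrected Laplacian for every fixed $\tau$. This gives the limiting spectral gap of the Barabási–Albert graph and the order of its modularity. It also gives an error bound for RSC on graphs with bounded average degree, large hubs and dependent edges. For weak communities, with $0<\theta^2\le1/m$, the community eigenvalues leave the bulk exactly when $\tau>\theta^{-2}-1$. An appropriate correction is thus determined by the strength of the communities and not by the average degree.

## 6. Discussion

Theorem 4 gives no closed form for the threshold in the region $1/m<\theta^2\le1/(1+\tau)$, which is nonempty only for $\tau<m-1$. There it only reduces the question to whether $\Lambda(\theta)>\rho$. Near the threshold, we proved recovery for a randomized rounding of $f_2$. Our guarantee for the $k$-means step is Corollary 2, which needs a stronger signal.

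All the limits hold for fixed parameters, and we obtained no rate of convergence. The trees that attain $\rho$ are rare, so $\lambda_{k+1}$ may be noticeably smaller than $\rho$ in networks of practical size.

Finally, the cancellation in Lemma 5 uses attachment proportional to the degree. If attachment is proportional to the degree plus a constant, we expect the ages of the nodes to produce further outlying eigenvalues. Locating them, and separating them from the community eigenvalues, is left for future work.
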